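# TreeHedge: Maximising a Maximum Online with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

On each trial a learner selects a set of actions subject to a fixed number of hard energy budgets. It earns the largest reward in the set, pays the costs of the selected actions, and pays a fee for each action that it switches on. It competes with every sequence of feasible sets. The offline problem without fees can be approximated to within $1-1/e$. We show that switching costs lower this threshold to
$$\alpha^*=\frac{1+p^2}{2}=0.5300\ldots,\qquad\text{where } p\in(0,1)\text{ solves } 1-p^2=2e^{p-1}.$$
For every fixed number of budgets, our algorithm TreeHedge earns a fraction $\alpha^*-\epsilon$ of the comparator's reward. With $n$ actions and $T$ trials, it loses $O(n^\gamma\log(nT))$ per comparator switch in polynomial time, for any $\gamma>0$. The loss becomes polylogarithmic if we allow either quasi-polynomial time or a $1+\epsilon$ overshoot of the budgets. Conversely, a fraction $\alpha^*+\epsilon$ is NP-hard to obtain for some fixed number of budgets, and $1-1/e$ is already unattainable for a single budget.

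## 1 Introduction

In this paper we study the online framework of Pasteris, Vitale, Chan, Wang and Herbster [14] when changing the selection is costly. In that framework each of $n$ actions has a fixed energy, and a reward and a cost which change over time. The learner selects actions within an energy budget and obtains the maximum of their rewards minus the sum of their costs. The MaxHedge algorithm of [14] competes with a fixed set whose reward is multiplied by a discount factor. That paper leaves open both the treatment of switching costs and the limits on the achievable profit. We address the two questions together.

Once switching is priced, the natural comparator is an arbitrary sequence of feasible sets, charged according to how often it switches. One might expect the best discount to be $1-1/e$. This is the offline threshold for one budget [7, 19] and, up to $\epsilon$, for any fixed number of budgets [12]. It is also attainable against changing comparators under a cardinality constraint [6].

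This expectation is wrong. A budget can be filled by a few large actions or by very many small ones, so different parts of a selection can be changed at very different speeds. A slow part must be chosen before it is known how the fast parts should divide the remaining energy. The learner can respond in two ways.

- It can commit to one division at each speed. This keeps room for large actions, but wastes some of the slow choices.
- It can spread its small actions over all divisions. This avoids the waste, but leaves no room for large actions.

If large actions supply a fraction $p$ of the reward, these responses earn $(1+p^2)/2$ and $1-e^{p-1}$ respectively. The curves cross at $\alpha^*$. We prove that a mixture of the two responses always earns $\alpha^*$, and that no efficient learner does better for all fixed numbers of budgets. The upper and lower bounds meet as that number grows. For a single budget we place the threshold between $0.5300$ and $0.6312$, strictly below $1-1/e=0.6321\ldots$

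### 1.1 Related Work

Online submodular maximisation against a fixed comparator was studied by Streeter and Golovin [18], whose budget holds only in expectation. MaxHedge [14] enforces the budget on every trial, with a discount that tends to zero as the largest energy approaches the budget. Si Salem et al. [17] use concave relaxations to bound dynamic regret under matroid constraints. Our rewards are the non-negative sum-max functions of [15].

The closest work is the submodular chasing problem of Buchbinder, Naor and Wajc [6], which builds on [4]. They obtain the factor $1-1/e-\epsilon$ with logarithmic competitive recourse under cardinality and partition constraints. They also obtain this factor for *fractional* solutions under general packing constraints. Feldman, Kehne, Levin and Sarkar [9] round such solutions by dynamic contention resolution. Our hardness result shows that under budgets some loss is unavoidable, whatever the method.

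Several of our tools are borrowed. Large actions are enumerated as in [12]. Our capped tree relaxation resembles that for group Steiner trees [10]. Placing a learner at each node follows counterfactual regret minimisation [20]. These learners track by entropic projection [11] and are sampled lazily as in [5]. The comparator is organised by the logarithmic method [3]. The hardness proof uses Feige's partition systems [7] and dummy coordinates in the style of [8]. The interplay of slow and fast choices recalls two-stage submodular maximisation [2].

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

Let $[n]=\{1,\dots,n\}$, with $n\ge2$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$ and let $x_+$ be its positive part. For a set function $f$, write $f(A\mid S)=f(A\cup S)-f(S)$.

A *sum-max* function has the form $f(S)=\sum_u\max_{i\in S}r_{u,i}$, where $r\ge0$ is an explicitly given matrix and $f(\emptyset)=0$. Splitting each row into its level sets gives
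$$f(S)=\sum_D w_D\,\mathbf 1[S\cap D\ne\emptyset],\qquad w_D\ge0,$$
with at most $n$ sets $D$ per row. We call these sets *clients*. Sum-max functions are monotone and submodular.

### 2.2 Problem Setup

The learner knows the horizon $T$ and energy vectors $z_1,\dots,z_d\in[0,1]^n$. A set $S$ is *feasible* if $z_k(S)\le1$ for all $k$. Nature fixes in advance sum-max functions $f^t$ with $f^t(\{i\})\le1$, and costs $c^t\in[0,1]^n$. Let $X^0=\emptyset$. On trial $t$:

1. The learner selects a feasible set $X^t$.
2. It obtains profit $\mu^t=f^t(X^t)-c^t(X^t)-|X^t\setminus X^{t-1}|$.
3. It observes $f^t$ and $c^t$.

The setting of [14] has $d=1$, a single maximum and no fee. Its negative costs can be included in $f^t$, since non-negative linear functions are sum-max.

An *$(\alpha,C)$-learner* satisfies, for all feasible sequences $S^1,\dots,S^T$ with $S^0=\emptyset$,
$$\mathbb E\sum_t\mu^t\ \ge\ \sum_t\big(\alpha f^t(S^t)-c^t(S^t)\big)-C(1+s),\qquad s:=\sum_t|S^t\setminus S^{t-1}|.$$
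A learner has *overshoot* $\zeta$ if its own sets need only satisfy $z_k(X^t)\le1+\zeta$.

**Theorem 2.1.** Fix $d$ and $\epsilon>0$. For an integer $2\le B\le n$, let $J=\lceil\log_Bn\rceil$. There is an $(\alpha^*-\epsilon,\ O(BJ^3\log(nT)))$-learner whose time per trial is $n^{O(J)}$ times a polynomial in the input size. With overshoot $\epsilon$, there is a polynomial-time $(\alpha^*-\epsilon,\ O(\log^3n\log(nT)))$-learner.

With exact budgets, $B=\lceil n^\gamma\rceil$ gives polynomial time and $C=O(n^\gamma\log(nT))$. The choice $B=2$ gives quasi-polynomial time and polylogarithmic $C$.

**Theorem 2.2.** Assume $\mathrm{NP}\ne\mathrm{RP}$.

1. For every $\epsilon>0$ there are $d$ and $\gamma,\zeta>0$ for which no polynomial-time $(\alpha^*+\epsilon,(nT)^\gamma)$-learner exists, even with overshoot $\zeta$.
2. For $d=1$, the same holds with $0.6312$ in place of $\alpha^*+\epsilon$.

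Both statements hold when all costs are zero and each $f^t$ is a single maximum of rewards in $\{0,1\}$.

The same reduction excludes quasi-polynomial time, unless NP has randomised quasi-polynomial-time algorithms.

Section 3 defines TreeHedge. Section 4 proves feasibility and Section 5 proves Theorem 2.1. Section 6 gives the hardness reduction, and Section 7 treats one budget and the chasing problem. Appendix B obtains the discount $1/2-\epsilon$ for all monotone submodular rewards.

## 3 Algorithms

Assume that $1/\epsilon\ge20$ is an integer. We prove the discount $\alpha^*-8\epsilon$ and then rescale $\epsilon$. Define
$$\Lambda=\frac{4d}{\epsilon^3},\quad K=\frac\Lambda\epsilon,\quad A=(d+J)K+1,\quad N_\ell=(dA+1)B^\ell,\quad \eta=\frac{\epsilon}{12dK(J+1)}.$$
The *exact version* has capacity $Z=1$. The *overshoot version* has $Z=1+2\epsilon$ and $B=2$.

**The tree.** The root is at level $J+1$ and the leaves are at level $0$. Higher levels hold more actions and change more slowly.

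A node at a level in $[J]$ has a label $(b_k,m_k)_{k\in[d]}$. Here $b_k$ bounds the total energy used at the node and $m_k$ bounds the energy of a single action.

- In the exact version, $m_k\in\{0,z_{k,1},\dots,z_{k,n}\}$, and $b_k\in[0,nm_k]$ is a multiple of $\epsilon m_k$.
- In the overshoot version, $m_k=1/K$, and $b_k\ge0$ is a multiple of $\epsilon/J$.

A leaf is labelled by a set $Y$ of at most $dK$ actions. The tree contains exactly those label sequences from the root that satisfy
$$z_k(Y)+(1-3\epsilon)\sum b_k+\Lambda\max m_k\le Z\qquad\text{for all }k.\tag{1}$$
The sum and maximum run along the sequence, and $Y=\emptyset$ if it ends above the leaves. Each internal node has a *default child*. It has $b=0$ (and $m=0$ in the exact version), or $Y=\emptyset$ if it is a leaf.

The exact tree has $n^{O(J)}$ nodes. In the overshoot tree, (1) gives $\sum b_k\le2$. Each coordinate $k$ then has at most $\binom{2J/\epsilon+J}{J}\le(e+2e/\epsilon)^J$ label sequences, so this tree has polynomial size.

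**The state.** Each internal node $v$ holds a vector $q_v\ge0$ indexed by its children, with $\|q_v\|_1\le1$. A node at level $\ell\in[J]$ also holds a vector $x_v$ in
$$\mathcal P_v=\{x:\ 0\le x\le1,\ \ \|x\|_1\le N_\ell,\ \ \langle z_k,x\rangle\le b_k\text{ for all }k\}.$$
Its coordinates are the actions with $z_{k,i}\le\min(m_k,b_k)$ for all $k$. It is zero on other actions, and $x_{\rm root}=0$.

Let $m^*$ be the larger of $n$ and the maximum number of children, and let $\nu=\eta/(2N_Jm^*T)$. Initially $x_v=\nu\mathbf 1$ on its coordinates and $q_v=(1-\eta)\mathbf 1_{\rm default}+\nu\mathbf 1$.

**The randomness.** Before the first trial, draw independent mean-one exponential variables $e_1,\dots,e_n$, and put $W(y)=\{i:e_i\le y_i\}$. Also toss one coin, choosing *path mode* with probability
$$\lambda=\frac{e^{p-1}}{p+e^{p-1}}=0.657\ldots$$
and *mean mode* otherwise.

Each internal node independently maintains a pointer. It points to child $u$ with probability $q_v(u)$, and nowhere with the remaining probability. When $q_v$ changes to $q'_v$, the pointer is updated by a maximal coupling. Thus it moves to $u$ with probability $(q'_v(u)-q_v(u))_+$.

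**Algorithm 1: constructing $X^t$.**

1. Follow the pointers from the root. Let $y$ be the sum of the $x_v$ along this path. Let $Y$ be the label of the leaf reached, or $\emptyset$ if none is reached.
2. In mean mode, replace $(y,Y)$ by $(\mathbb Ey,\emptyset)$, where the expectation is over the pointers.
3. Let $W=W((1-4\epsilon)y)$. For each $k$, sort $W$ by increasing $z_k$, with fixed tie-breaking, and take the longest prefix of energy at most $Z$. Let $W'$ be the intersection of these $d$ prefixes.
4. Output $W'\cup Y$ if all its energies are at most $Z$. Otherwise output $W'$.

A *local update* of a vector $w$ in a polytope $\mathcal P$, with range $R$, gain $a$ and loss $c$, first sets
$$\tilde w_i=w_i\exp(\eta(a_i-c_i)/R).$$
It then moves to the $w'\in\mathcal P$ with $w'\ge\nu\mathbf 1$ that minimises
$$\mathrm{KL}(w'\|\tilde w)=\sum_i\big(w'_i\ln(w'_i/\tilde w_i)-w'_i+\tilde w_i\big).$$
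As usual, we treat these convex projections as exact.

Put $\beta=(1-\eta)/(1+\eta)$, $\theta=\alpha^*-6\epsilon$ and $\theta_\ell=\theta\beta^{J+1-\ell}$. Note that $\theta_0\ge(1-\epsilon)\theta$.

**Algorithm 2: updating the state.**

1. For each client $D$ of $f^t$, set $\sigma_v(D)=\mathbf 1[Y\cap D\ne\emptyset]$ at a leaf $v$ labelled $Y$. Also set $\kappa_v=c^t(Y)$. Working upwards, set
$$\sigma_v(D)=\min\Big\{1,\ x_v(D)+\sum_uq_v(u)\sigma_u(D)\Big\},\qquad \kappa_v=\langle c^t,x_v\rangle+\sum_uq_v(u)\kappa_u.$$
2. Call $D$ *open at $v$* if $\sigma_u(D)<1$ for $u=v$ and for all ancestors $u$ of $v$. Set
$$g_v(i)=\sum_{D\text{ open at }v}w_D\mathbf 1[i\in D],\qquad h_v(u)=\sum_{D\text{ open at }v}w_D\,\sigma_u(D).$$
3. At every internal node $v$, of level $\ell$, update $q_v$ with range $2N_{\ell-1}$, gain $\theta_{\ell-1}h_v$ and loss $(\kappa_u)_u$. If $v$ is not the root, update $x_v$ with range $1$, gain $\theta_{\ell-1}g_v$ and loss $c^t$.

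On any path, the vectors and leaf set strictly below level $\ell$ have total mass at most $\sum_{j<\ell}N_j\le2N_{\ell-1}$. Since $f^t(\{i\})\le1$ and $c^t\le1$, all gains and losses lie between zero and the stated ranges.

We write $\sigma=\sum_Dw_D\sigma_{\rm root}(D)$ and $\kappa=\kappa_{\rm root}$, adding a superscript $t$ when needed.

## 4 The Feasibility of $X^t$

The last two steps of Algorithm 1 enforce the budgets. We show that they lose little reward.

**Lemma 4.1.** We always have $z_k(X^t)\le Z$ for all $k$. Conditional on $(y,Y)$, every non-negative monotone submodular $f$ satisfies
$$\mathbb Ef(X^t)\ge(1-5\epsilon)\,\mathbb Ef(W(y)\cup Y).$$

*Proof.* The first claim holds by construction. Put $\rho_k=Z-z_k(Y)$. In path mode, (1) implies
$$(1-4\epsilon)\langle z_k,y\rangle\le(1-\epsilon)\rho_k,\qquad z_{k,i}\le\rho_k/\Lambda\ \text{ whenever }y_i>0.$$
These conditions survive replacing $Y$ by $\emptyset$ and averaging $y$, so they hold in mean mode too.

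Hence $z_k(W)$ has mean at most $(1-\epsilon)\rho_k$ and variance at most $\rho_k^2/\Lambda$. By Chebyshev's inequality, it exceeds $(1-1/\Lambda)\rho_k$ with probability at most $4/(\epsilon^2\Lambda)=\epsilon/d$. (If $\rho_k=0$, this probability is zero.)

Let $E$ be the event that $W\cup Y$ exceeds a capacity. Let $E_i$ be the event that $z_k(W\setminus\{i\})>(1-1/\Lambda)\rho_k$ for some $k$. All these events have probability at most $\epsilon$, and $E$ implies $E_i$. Write
$$f(W\cup Y)=f(Y)+\sum_i\mathbf 1[i\in W]\,f\big(i\mid Y\cup(W\cap[i-1])\big).$$
The $i$th marginal is decreasing in $W$ and $E_i$ is increasing. Neither depends on whether $i\in W$. Harris's inequality [13], which says that such functions of independent variables are negatively correlated, therefore gives
$$\mathbb E[f(W\cup Y)\mathbf 1_E]\le\epsilon\,\mathbb Ef(W\cup Y).$$
Outside $E$ the output is $W\cup Y$. Finally, $a\mapsto\mathbb Ef(W(ay)\cup Y)$ is concave and non-negative, so scaling $y$ by $1-4\epsilon$ loses at most that factor. ∎

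## 5 Bounding the Cumulative Profit

### 5.1 The Probability of Intersection

The constant $\alpha^*$ arises in the following lemma, which holds for trees of any depth.

**Lemma 5.1.** For every client $D$, $\ \mathbb P[(W(y)\cup Y)\cap D\ne\emptyset]\ge\alpha^*\sigma_{\rm root}(D)$.

*Proof.* We omit $D$ from the notation. Start a random path at $v$. Let $a_v$ be the probability that its leaf set meets $D$. Let $H_v$ be the probability that $W(y)\cup Y$ meets $D$, where $y$ includes only the vectors from $v$ downwards. Clearly $a_v\le\sigma_v$. We claim that
$$H_v\ge\phi(\sigma_v,a_v),\qquad\text{where }\phi(x,a)=\tfrac12\big(x+a^2/x\big),\quad\phi(0,0)=0.$$

This holds at the leaves. At an internal node, put $\sigma'=\sum_uq_v(u)\sigma_u$. The function $\phi$ is convex and homogeneous, so induction gives
$$1-H_v\le e^{-x_v(D)}\big(1-\phi(\sigma',a_v)\big).$$
For $a\le x\le1$ and $x>0$,
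$$\frac{\partial}{\partial x}\Big[e^x\big(1-\phi(x,a)\big)\Big]=\tfrac12e^x(1-x)\big(1+a^2/x^2\big)\ge0.$$
Since $0\le\sigma_v-\sigma'\le x_v(D)$, the claim follows.

Now let $x=\sigma_{\rm root}$, which we may assume is positive, and let $r=a_{\rm root}/x\in[0,1]$. Path mode meets $D$ with probability at least $x(1+r^2)/2$. Removing the caps from the recursion shows that $\mathbb Ey(D)\ge x(1-r)$. Thus mean mode meets $D$ with probability at least $1-e^{-x(1-r)}\ge x(1-e^{r-1})$.

The overall probability is therefore at least $x\psi(r)$, where
$$\psi(r)=\lambda\frac{1+r^2}{2}+(1-\lambda)(1-e^{r-1}).$$
As $\lambda>1/2$, the function $\psi$ is convex on $[0,1]$. The definitions of $\lambda$ and $p$ give $\psi'(p)=0$ and $\psi(p)=\alpha^*$. ∎

Action $i$ lies in $W$ with probability at most $y_i$. Together with Lemmas 4.1 and 5.1, this gives
$$\mathbb Ef^t(X^t)\ge(\theta+\epsilon)\sigma^t,\qquad\mathbb Ec^t(X^t)\le\kappa^t.\tag{2}$$

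### 5.2 The Gradients

Let $G_v=\langle g_v,x_v\rangle+\langle h_v,q_v\rangle$, and let $P_v$ be the probability that the random path visits $v$.

**Lemma 5.2.** On every trial:

(a) For every level $\ell\ge1$, $\ \sum_{v\text{ at level }\ell}P_vG_v\le\sigma$.

(b) Let $v_{J+1},\dots,v_0$ be a path from the root to a leaf labelled $Y$. Let $O_1,\dots,O_J$ be sets of actions, let $O_{J+1}=\emptyset$, and put $S'=Y\cup\bigcup_\ell O_\ell$. Then
$$\sum_{\ell=1}^{J+1}\Big(\theta_\ell G_{v_\ell}-\theta_{\ell-1}\big[g_{v_\ell}(O_\ell)+h_{v_\ell}(v_{\ell-1})\big]\Big)\le\theta\sigma-\theta_0f^t(S').$$

*Proof.* By linearity it suffices to treat one client $D$ of weight one. If $D$ is open at $v$, then $G_v=\sigma_v\ge\sum_uq_v(u)\sigma_u$. Otherwise $g_v$ and $h_v$ vanish, as they do at all descendants of $v$. Part (a) follows by induction down the tree.

For (b), let $v_j$ be the first internal node on the path at which $D$ is not open, or the leaf if there is none. The left side telescopes to
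$$\theta\sigma-\theta_j\sigma_{v_j}-\sum_{\ell>j}\theta_{\ell-1}|O_\ell\cap D|.$$
If $j\ge1$, then $\sigma_{v_j}=1$. If $j=0$ and $S'$ meets $D$, then either $\sigma_{v_0}=1$ or some $O_\ell$ meets $D$. In each case the subtracted terms total at least $\theta_0\mathbf 1[S'\cap D\ne\emptyset]$. ∎

The next lemma is a standard tracking bound. Both of our polytopes have the required form.

**Lemma 5.3.** Let $\mathcal P=\{w\in[0,1]^m:Mw\le\mathbf 1\}$, where $M$ has entries in $[0,1]$ and $m\nu\le\eta$. Suppose that $\|w\|_1\le N$ on $\mathcal P$. Local updates with gains $a^t$ and losses $c^t$ in $[0,R]^m$ satisfy
$$\|(w^{t+1}-w^t)_+\|_1\le2\eta\langle a^t,w^t\rangle/R.$$
For every interval $I$ and every coordinatewise non-increasing sequence $o^t\in\mathcal P\cap\{0,1\}^m$,
$$\sum_{t\in I}\Big(\langle a^t-c^t,o^t\rangle-\langle\beta^{-1}a^t-c^t,w^t\rangle\Big)\le\frac{4RN}\eta\ln\frac1\nu+2\nu mR|I|.$$
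The first term on the right can be omitted if $o^t=o$ is constant and $w=(1-\eta)o+\nu\mathbf 1$ at the start of $I$.

*Proof.* See Appendix A. ∎

### 5.3 The Number of Switches

**Lemma 5.4.** $\ \mathbb E\sum_t|X^t\setminus X^{t-1}|\le\epsilon\sum_t\sigma^t+12dK$.

*Proof.* Adding an action to $W$ expels at most one action from each of the $d$ prefixes. Indeed, if it is inserted inside a prefix, removing that prefix's last action frees enough energy. So one change to $W$ causes at most $d+1$ changes to $W'$. It may also admit $Y$, which has at most $dK$ elements.

Put $y^0=0$, $Y^0=\emptyset$ and
$$\Delta^t=\|(y^t-y^{t-1})_+\|_1+\mathbf 1[Y^t\notin\{Y^{t-1},\emptyset\}].$$
Over the whole run, $W$ has no more deletions than insertions. Hence the expected number of switches is at most $6dK\sum_t\mathbb E\Delta^t$. By convexity it suffices to bound this in path mode.

We have $\Delta^1\le2$. Two consecutive paths agree down to the first pointer that changes. If that pointer is at level $\ell$ and moves to a child, the new part of the path contributes at most $2N_{\ell-1}$ to $\Delta^{t+1}$. If it moves to nowhere, there is no new part. Writing $\ell(v)$ for the level of $v$, Lemmas 5.3 and 5.2(a) give
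$$\begin{aligned}\mathbb E\Delta^{t+1}&\le\sum_vP^t_v\Big(\|(x_v^{t+1}-x_v^t)_+\|_1+2N_{\ell(v)-1}\|(q_v^{t+1}-q_v^t)_+\|_1\Big)\\&\le2\eta\sum_vP_v^tG_v^t\ \le\ 2\eta(J+1)\sigma^t.\end{aligned}$$
The choice of $\eta$ completes the proof. ∎

### 5.4 Embedding the Comparator

We now represent any comparator by paths whose high levels rarely change.

**Lemma 5.5.** Let $S^1,\dots,S^T$ be feasible, with $s$ switches. There are random root-to-leaf paths $v^t_{J+1},\dots,v^t_0$ and sets $O^t_1,\dots,O^t_J$ with the following properties.

(a) The sets $O_\ell^t$ and the leaf label are disjoint subsets of $S^t$. Their union $S'^t$ satisfies $\mathbb Ef^t(S'^t)\ge(1-\epsilon)f^t(S^t)$.

(b) The indicator vector of $O_\ell^t$ lies in $\mathcal P_{v^t_\ell}$.

(c) For each $0\le\ell\le J$, the trials split into a possibly empty initial interval and at most $2sB^{1-\ell}$ further intervals. Within each interval, $v_\ell^t$ is constant and $O^t_\ell$ only loses elements. In the initial interval, $v^t_\ell$ is a default child and $O_\ell^t=\emptyset$. (Here $O^t_0=\emptyset$.)

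*Proof.* Perform the comparator's at most $2s$ changes one at a time. Between two trials, perform deletions before insertions, so that the current set $S$ is always feasible.

*Construction.* Maintain nested sets $U_0\subseteq\dots\subseteq U_J=S$, and put $O_\ell=U_\ell\setminus U_{\ell-1}$. Initially all sets are empty and all labels are default. Apply each change to every $U_\ell$. After the $j$th change, *rebuild* each level $\ell\ge1$ for which $B^{\ell-1}$ divides $j$, from the highest down.

Put $M_1=K$, and $M_\ell=AB^{\ell-1}$ for $\ell\ge2$. To rebuild level $\ell$, form $d$ disjoint blocks. Block $k$ consists of the $M_\ell$ actions of largest $z_k$ among those of $U_\ell$ not yet taken, or all of them if fewer remain. Let $U_{\ell-1}$ be the union of the blocks.

The new label of level $\ell$ has $b_k$ equal to $z_k(O_\ell)$, rounded up to the permitted grid. Let $m_{\ell,k}$ be the largest $z_k$ on $O_\ell$ at this moment, or zero if $O_\ell$ is empty. The exact version uses $m_k=m_{\ell,k}$.

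Between rebuilds, $O_\ell$ only loses elements. Also $|U_\ell|\le dM_{\ell+1}+B^\ell\le N_\ell$ for $\ell<J$, and $|U_J|\le n\le N_J$. This proves (b).

Draw one uniform residue modulo $1/\epsilon$ for the whole run. Obtain the leaf label $Y$ from $U_0$ by deleting, in each block, the positions with that residue. The $1/\epsilon$ possible deleted sets are disjoint, so submodularity gives (a). The rebuilding schedule gives (c).

*The path belongs to the tree.* It remains to check (1). Fix $k$ and put $E=z_k(S\setminus U_0)$. Level $1$ is rebuilt after every change. If $O_1\ne\emptyset$, then block $k$ of $U_0$ is full and loses $\epsilon K=\Lambda$ actions, each of energy at least $m_{1,k}$. In all cases,
$$z_k(Y)+\Lambda m_{1,k}\le z_k(U_0),\qquad m_{1,k}\le1/K.\tag{3}$$

Now take $\ell\ge2$ with $m_{\ell,k}>0$. At its last rebuild, $S$ contained $M_\ell$ actions of energy at least $m_{\ell,k}$. Fewer than $B^{\ell-1}$ have since been deleted, and at most $dK$ lie in $U_0$. Therefore
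$$E\ge JKB^{\ell-1}m_{\ell,k}.$$
It follows that $\Lambda m_{\ell,k}\le\epsilon E$ and $m_{\ell,k}\le1/K$. It also follows that $O_\ell$ has lost energy at most $\epsilon E/J$ since that rebuild. Thus the energies recorded at the last rebuilds sum to at most $(1+\epsilon)E$.

In the exact version, rounding multiplies each of these by at most $1+\epsilon$. By (3), the left side of (1) is at most
$$z_k(U_0)+(1-3\epsilon)(1+\epsilon)^2E+\epsilon E\le z_k(S)\le1.$$
In the overshoot version, rounding adds at most $\epsilon$ in total and $\Lambda/K=\epsilon$. The left side is then at most $1+2\epsilon$. The bounds $m_{\ell,k}\le1/K$ show that the actions of $O_\ell$ are permitted in this version too. ∎

### 5.5 Putting the Bounds Together

*Proof of Theorem 2.1.* On each interval of Lemma 5.5(c), apply Lemma 5.3 to the vector $q$ at the parent of $v_\ell$, with comparator $\mathbf 1_{v_\ell}$. If $\ell\ge1$, also apply it to $x_{v_\ell}$, with comparator $\mathbf 1_{O_\ell}$.

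The initial intervals have no logarithmic term, by our initialisation. The other logarithmic terms sum to at most $C_0s$, where
$$C_0=\frac{24(J+1)(dA+1)B}{\eta}\ln\frac1\nu=O(BJ^3\log(nT)).$$
The terms $2\nu mR|I|$ sum to at most one.

On each trial, the losses along the comparator's path telescope to $\kappa^t-c^t(S'^t)$. The gains are bounded by Lemma 5.2(b), since $\theta_{\ell-1}/\beta=\theta_\ell$. Using Lemma 5.5(a) and $\theta_0\ge(1-\epsilon)\theta$, we obtain
$$\sum_t(\theta\sigma^t-\kappa^t)\ge\sum_t\big((1-2\epsilon)\theta f^t(S^t)-c^t(S^t)\big)-C_0s-1.\tag{4}$$
By (2) and Lemma 5.4, the expected profit is at least the left side of (4) minus $12dK$. Finally, $(1-2\epsilon)\theta\ge\alpha^*-8\epsilon$. The running times follow from the sizes of the trees. ∎

## 6 The Optimality of the Discount

### 6.1 A Gadget

The gadget below hides one of $Q$ options in each of many scenarios. A satisfying assignment serves the hidden option perfectly. Without one, no set of actions does better than spreading its effort evenly over the options.

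**Lemma 6.1.** Fix $Q\in\mathbb N$ and $\xi>0$. From a SAT formula one can compute, in polynomial time, an integer $n_0$ and a set $\Omega$ of *scenarios*, both of polynomial size, with the following property.

For every multiple $n'$ of $n_0$, one can construct $O(n')$ actions and, for each $\omega\in\Omega$ and $R\subseteq[Q]$, an explicit distribution of subsets $D(\omega,R)$. The time is polynomial in $n'$ and the formula size.

- If the formula is satisfiable, there are a map $\pi:\Omega\to[Q]$, independent of $n'$, and a set of $n'$ actions that surely meets $D(\omega,R)$ whenever $\pi(\omega)\in R$.
- Otherwise, every set $X$ of $\tau n'$ actions satisfies, for uniform $\omega$,
$$\mathbb E_\omega\max_R\Big(e^{-\tau|R|/Q}-\mathbb P[X\cap D(\omega,R)=\emptyset]\Big)_+\le\xi.$$

*Proof.* See Appendix A. ∎

### 6.2 From Finite Examples to Hardness

A *blueprint* has integers $L,Q$, finitely many *groups*, and finitely many *keys*. Each group has a depth in $[L]$. Each group and key has a non-zero rational energy vector in $[0,1]^d$. Groups will become collections of small actions, and keys will become single actions.

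A *demand* specifies a set of keys and a set $R_\chi\subseteq[Q]$ for each group $\chi$. The blueprint has a finite list of *kinds*, each a rational distribution over demands.

We require that, for each kind and each $\pi\in[Q]^L$, there is a feasible selection of groups and keys such that:

1. Each demand of that kind contains a selected key, or has $\pi_j\in R_\chi$ for a selected group $\chi$ of some depth $j$.
2. The selection at depth $1$ is constant. At depth $j>1$ it depends only on the kind and on $\pi_1,\dots,\pi_{j-1}$.

A *fractional selection* consists of a set of keys and an amount $\tau_\chi\ge0$ of each group. Energy is linear in these amounts. The selection *misses* a demand with probability
$$\mathbf 1[\text{no selected key is in the demand}]\cdot\exp\Big(-\sum_\chi\tau_\chi|R_\chi|/Q\Big).$$
Choose one feasible fractional selection for each kind, all agreeing at depth $1$. The *value* $V$ of the blueprint is one minus the least possible miss probability, averaged over the list of kinds and their demands.

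**Lemma 6.2.** For every blueprint and $\epsilon>0$ there are $\gamma,\zeta>0$ such that a polynomial-time $(V+\epsilon,(nT)^\gamma)$-learner with overshoot $\zeta$ implies $\mathrm{NP}=\mathrm{RP}$.

*Proof.* By compactness, we can choose $\zeta$ so that the value with budgets $1+\zeta$ is at most $V+\epsilon/4$. Let $\Gamma$ be the total number of groups and keys. Choose $\xi\le1/2$ with $(L+2)\Gamma\xi\le\epsilon/8$, and apply Lemma 6.1 to a formula. The number $C$ is chosen below.

*The schedule.* Each trial has a kind and scenarios $\omega_1,\dots,\omega_L$. A depth-$(L+1)$ *block* consists of $\lceil C/\xi\rceil$ trials on which these are all fixed. For $j=L,\dots,1$, make the following definitions.

- A depth-$j$ *sweep* has one depth-$(j+1)$ block for each value of $\omega_j$. For $j=1$, it has one for each pair of a kind and a value of $\omega_1$.
- The integer $n_j$ is the least multiple of $n_0$ that is at least $1/\xi$ times the length of this sweep.
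- A depth-$j$ *block* repeats the sweep until its length is at least $Cn_j/\xi$.

The horizon is one depth-$1$ block.

*The instance.* Replace each depth-$j$ group by its own gadget with $n'=n_j$. Each of its actions has the group's energy divided by $n_j$. Each key is one action.

On each trial, draw a demand of the current kind. Independently for each group $\chi$, draw $D(\omega_j,R_\chi)$, where $j$ is its depth. Give reward one to the actions in these sets and to the demanded keys, and reward zero to all others. Let $F^t(X)$ be the expected maximum reward of $X$.

If the formula has size $N$, then $nT\le N^{O(1)}C^{2L+1}$. With $\gamma=1/(2L+2)$, we can choose $C=N^{O(1)}$ so that $(nT)^\gamma\le C$. The instance has polynomial size and $F^t$ is computable in polynomial time.

*Satisfiable formulas.* Use the blueprint's selection for the current kind and $(\pi(\omega_j))_j$. In each selected group, take the set given by Lemma 6.1. This earns reward one on every trial. Its depth-$j$ part changes only between depth-$j$ blocks, and its keys change only between depth-$(L+1)$ blocks. Hence $C(1+s)\le(L+2)\Gamma\xi T$. The learner's expected profit is at least $(V+3\epsilon/4)T$.

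*Unsatisfiable formulas.* Fix any sequence $X^t$ within the budgets $1+\zeta$. Consider a depth-$j$ group $\chi$ during one depth-$j$ sweep. Let $\tau_\chi n_j$ be the least number of its actions held on any trial of the sweep. Let $u$ be the number of changes to the group during the sweep.

The union of its selected sets has size at most $\tau_\chi n_j+u$. Apply Lemma 6.1 to this union. On each trial of the sweep, and for every $R$, the group misses $D(\omega_j,R)$ with probability at least $e^{-\tau_\chi|R|/Q}$ minus an error. These errors sum over the sweep to at most
$$(\text{length})\cdot(\xi+u/n_j)\le\xi\,(\text{length}+u).$$

When miss probabilities are multiplied across groups, their errors at most add. The amounts $\tau_\chi$ and the keys of $X^t$ form a fractional selection within budgets $1+\zeta$. During a depth-$1$ sweep, its depth-$1$ part is constant and the listed kinds occur equally often. Consequently,
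$$\sum_tF^t(X^t)\le(V+\epsilon/4)T+\xi\Gamma T+2\xi\sum_t|X^t\setminus X^{t-1}|.$$

*The decision.* Run the learner and compute
$$\frac1T\sum_t\big(F^t(X^t)-|X^t\setminus X^{t-1}|\big).$$
For an unsatisfiable formula this never exceeds $V+\epsilon/2$. For a satisfiable formula it has mean at least $V+3\epsilon/4$, because $X^t$ is independent of the draws on trial $t$. As it is at most one, it then exceeds $V+\epsilon/2$ with probability at least $\epsilon/4$. ∎

### 6.3 A Blueprint of Value Approaching $\alpha^*$

*Proof of Theorem 2.2(1).* The groups of depth $j$ are the strings in $[Q]^{j-1}$, and the keys are the strings in $[Q]^L$. The budgets are as follows, with all unmentioned energies zero.

- For each depth there is a budget in which the groups of that depth have energy one.
- There is a budget in which all keys have energy one.
- For each group $\chi$ there is a budget in which $\chi$, and every key not extending $\chi$, has energy one.

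There is one kind. Draw $r\in[Q]^L$ uniformly, and call a string *alive* if it differs from $r$ in each of its positions. The demand contains the alive keys. A depth-$j$ group has $R_\chi=\{r_j\}$ if it is alive, and $R_\chi=\emptyset$ otherwise.

For $\pi\in[Q]^L$, select the key $\pi$ and its proper prefixes. This is feasible and has the required dependence on $\pi$. If $\pi$ first agrees with $r$ at position $j$, the depth-$j$ group serves the demand. If they never agree, the key does.

Now consider a feasible fractional selection. If it has no key, Jensen's inequality bounds its miss probability below by
$$\exp\Big(-\sum_{j=1}^L\frac{(1-1/Q)^{j-1}}Q\Big)=\exp\big((1-1/Q)^L-1\big).$$
If it has a key $\pi$, it can use only prefixes of $\pi$, each in amount at most one. Conditioning on the first agreement of $\pi$ with $r$, its miss probability is at least
$$\sum_{j=1}^L\frac{(1-1/Q)^{j-1}}Q\,e^{-j/Q}.$$

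Take $L=\lceil Q\ln(1/p)\rceil$ and let $Q\to\infty$. The two bounds tend to
$$e^{p-1}\qquad\text{and}\qquad\int_0^{\ln(1/p)}e^{-2x}\,dx=\frac{1-p^2}2.$$
Both equal $1-\alpha^*$. Fix a large enough $Q$ and apply Lemma 6.2. ∎

## 7 Special Cases

### 7.1 Knapsack Median Problem

With one budget, no costs and a single maximum per trial, we obtain the online knapsack median problem of [14] with a switching fee. Theorem 2.1 gives the discount $\alpha^*-\epsilon$ however large the energies are. We now show that $1-1/e$ is impossible.

*Proof of Theorem 2.2(2).* Take $L=2$ and $Q=3$. There is a slow group of depth $1$ and energy $1/4$, a fast group of depth $2$ and energy $3/4$, and one key of energy $3/4$. The list has $19$ copies of kind I and $90$ copies of kind II.

| Kind | Probability | $R_{\rm slow}$ | $R_{\rm fast}$ | Key demanded |
|---|---|---|---|---|
| I | $10/19$ | $\{1\}$ | $[3]$ | no |
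| I | $9/19$ | $\{2,3\}$ | $\emptyset$ | yes |
| II | $2/9$ | $[3]$ | $\emptyset$ | no |
| II | $7/9$ | $\emptyset$ | $[3]$ | no |

Always select the slow group. Add the key if the kind is I and $\pi_1=1$, and add the fast group otherwise. This serves every demand.

Suppose a fractional selection has slow amount $\tau$, and put $y=e^{(1-\tau)/3}$. Its fast amount is at most $(1-\tau)/3$ with the key and at most $1+(1-\tau)/3$ without it. So $109e$ times the average miss probability is at least
$$20y^3+\frac{70}y+\min\big\{10e^{2/3},\ 10e^{-1/3}+9e^{1/3}y^2\big\}.$$

By the AM–GM inequality, $20y^3+70/y\ge40(686/27)^{1/4}>89.804$. As $10e^{2/3}>19.477$, the first branch exceeds $109.28$.

For the second branch, $20y^3+70/y+9e^{1/3}y^2$ has second derivative at least $25$. At $y=0.95$ its value exceeds $102.167$ and its derivative lies in $(0,0.46)$. Its minimum therefore exceeds $102.16$. As $10e^{-1/3}>7.16$, this branch also exceeds $109.28$.

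Thus $V\le1-109.28/(109e)<0.6312$, and Lemma 6.2 applies. ∎

### 7.2 Chasing Sum-Max Objectives

In the chasing problem [6], step $t$ first reveals a function $f^t$, an available set $E^t$ and an attainable target $V^t$. An $\alpha$-approximate algorithm then outputs a feasible $X^t\subseteq E^t$ with $\mathbb Ef^t(X^t)\ge\alpha V^t$. Its expected recourse $\mathbb E\sum_t|X^t\triangle X^{t-1}|$ is compared with the least recourse of a sequence meeting all targets in full.

**Corollary 7.1.** For sum-max objectives and known $T$, Theorems 2.1 and 2.2 also hold for chasing, with $C$ as the competitive ratio of the recourse.

*Proof.* For hardness, present the functions $F^t$ of Lemma 6.2 with target one, and use the same decision rule. On satisfiable formulas the expected recourse is at most $2Cs\le\epsilon T/4$.

For the algorithm, output $\emptyset$ until the first positive target. We may then assume that the optimum has $s\ge1$ switches. At step $t$, zero the unavailable columns of the reward matrix and divide by $V^t$. Scale down any column whose singleton value exceeds one, so that this value becomes one. The resulting function $f$ has value at least one on every set meeting the target.

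Feed TreeHedge virtual trials while either of the following applies, omitting the first if $V^t=0$.

- If $\sigma<1-3\epsilon$ for $f$, feed reward $f$ and cost zero.
- If $\kappa>1/T$ for the cost $\mathbf 1_{[n]\setminus E^t}$, feed this cost and reward zero.

Then output the current selection intersected with $E^t$. By (2), its expected value is at least $(\alpha^*-O(\epsilon))V^t$.

The virtual trials do not depend on the rounding randomness, and (4) holds for every prefix of them. Each trial of the first type adds at least $\epsilon\theta$ to the deficit in (4). Each of the second type adds at least $1/T$. Since $s\le nT$, a virtual horizon polynomial in $nT$ suffices, and there are $O(C_0s)$ trials of the first type. Lemma 5.4 bounds the expected recourse by $O(C_0s)$. The intersections add at most two. ∎

## 8 Conclusions and Ongoing Research

For maximising a maximum with switching costs, $\alpha^*=0.5300\ldots$ is the threshold that efficient learners can approach for every fixed number of budgets. Even one budget separates this problem from its offline version. Three questions remain:

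- What is the exact threshold for one budget?
- Can polynomial time, exact budgets and a polylogarithmic switching factor be obtained together? Theorem 2.1 gives any two of the three, with exponents that are large in $d$ and $1/\epsilon$.
- For general monotone submodular rewards, where does the threshold lie between $1/2$ and $\alpha^*$?

## A Missing Proofs

**Proof of Lemma 5.3.** We have $w_i^{t+1}\le\max(\nu,\tilde w_i)$, since otherwise lowering this coordinate would preserve feasibility and reduce the divergence. Thus $w^{t+1}_i\le w_i^te^{\eta a_i^t/R}$, which gives the first claim.

The point $u^t=(1-\eta)o^t+\nu\mathbf 1$ lies in $\mathcal P$ and is at least $\nu\mathbf 1$. Put
$$D^t=\mathrm{KL}(u^t\|w^t)-\mathrm{KL}(u^t\|w^{t+1})=\sum_iu_i^t\ln\frac{w_i^{t+1}}{w_i^t}+\|w^t\|_1-\|w^{t+1}\|_1.$$
A Bregman projection satisfies $\mathrm{KL}(u^t\|w^{t+1})\le\mathrm{KL}(u^t\|\tilde w)$. Also $e^x-1\le x+\eta|x|$ for $|x|\le\eta$. Hence
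$$\frac R\eta D^t\ge(1-\eta)\langle a^t-c^t,o^t\rangle-\nu mR-(1+\eta)\langle a^t,w^t\rangle+(1-\eta)\langle c^t,w^t\rangle.$$
Each $o_i^t$ equals one on a prefix of $I$, and $\nu\le w_i^t\le1$. The logarithms therefore telescope to give $\sum_{t\in I}D^t\le N\ln(1/\nu)+N$. In the special case in the statement, the initial divergence is zero and $\sum_{t\in I}D^t\le0$. Sum over $I$ and divide by $1-\eta\ge1/2$. ∎

**Proof of Lemma 6.1.** We use the standard hardness of Label Cover [1, 7, 16]. For every $\delta>0$ there are fixed alphabets $\Sigma',\Sigma$ and a polynomial-time reduction from SAT to biregular bipartite graphs $(U,U')$ with a map $\varphi_{uv}:\Sigma'\to\Sigma$ on each edge. An edge is satisfied if its map sends the label of $u$ to that of $v$. For a satisfiable formula, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\delta$.

The constants $k\ge2$, $H$, $m$ and $\delta$ are chosen at the end.

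*Construction.* Put $n_0=|U|^m$. There are $n'$ *cells*, namely $n'/n_0$ copies of each tuple $(u_1,\dots,u_m)\in U^m$. An action is a cell together with labels $(a_1,\dots,a_m)\in(\Sigma')^m$.

A scenario is a triple $(i,v,h)$ with $i\in[m]$, $v\in U'$ and $h:\Sigma\to[Q]$. A cell is *adjacent* if $u_i$ is a neighbour of $v$. An action in such a cell *says* the symbol $\varphi_{u_iv}(a_i)$.

To draw $D(\omega,R)$, choose $k$ independent uniform adjacent cells and a uniform map $\iota:\Sigma\to[k]$. From the $j$th cell, include each action that says a symbol $b$ with $\iota(b)=j$ and $h(b)\in R$. This distribution has polynomial support.

*Satisfiable formulas.* In each cell take the action given by a satisfying labelling. If $v$ has label $b$, put $\pi(i,v,h)=h(b)$. All adjacent chosen actions say $b$. So when $h(b)\in R$, the one in cell $\iota(b)$ belongs to $D(\omega,R)$.

*Unsatisfiable formulas.* We may assume $\tau\le\tau_0:=Q\ln(1/\xi)$, as otherwise the claim is immediate. Averaged over scenarios, an adjacent cell is uniform. Deleting from $X$ all actions in cells where it has more than $H$ actions therefore contributes an expected error of at most $k\tau_0/H$. We work with the remaining actions.

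For fixed $(i,v)$, let $r(b)$ be the probability that a uniform adjacent cell contains an action of $X$ saying $b$. Then $\sum_br(b)\le H$. Label each non-empty cell by a uniformly random action of $X$ in it, and label $(i,v)$ by a maximiser of $r$. These labels agree with probability at least $\mathbb E\max_br(b)/H$. Fixing $i$, the other tuple coordinates and the copy yields a labelling of the original graph, so this probability is at most $\delta$. Hence
$$\mathbb E\sum_br(b)^2\le H^2\delta.\tag{5}$$

Let $x\in[0,H]$ be the number of actions of $X$ in a uniform cell, so that $\mathbb Ex\le\tau$. By orthogonality, $\sum_i\operatorname{Var}\mathbb E[x\mid u_i]\le H^2$. The average of $x$ over the cells adjacent to a uniform $(i,v)$ thus has mean at most $\tau$ and variance at most $H^2/m$. This average is at least $\sum_br(b)$.

Put $\mu_R=\sum_{b:h(b)\in R}r(b)$. Given $(i,v)$, it has mean $(|R|/Q)\sum_br(b)$ and variance at most $\sum_br(b)^2$. With (5), we get
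$$\mathbb E\big(\mu_R-\tau|R|/Q\big)_+\le H\sqrt\delta+H/\sqrt m.\tag{6}$$

Now fix a scenario. The sets of symbols said in the $k$ sampled cells are pairwise disjoint, except with probability at most $k^2\sum_br(b)^2$. When they are disjoint, $X$ misses $D(\omega,R)$ with probability $(1-1/k)^N$ over $\iota$. Here $N$ is the sum, over the $k$ cells, of the number of said symbols in $h^{-1}(R)$.

Since $\mathbb EN=k\mu_R$ and $(1-1/k)^k\ge e^{-1-2/k}$, Jensen's inequality gives
$$\mathbb P[X\cap D(\omega,R)=\emptyset]\ge e^{-(1+2/k)\mu_R}-k^2\sum_br(b)^2.$$
By (5) and (6), the expectation in the lemma is at most
$$\frac{2\tau_0}k+\frac{k\tau_0}H+k^2H^2\delta+2^{Q+1}H\Big(\sqrt\delta+\frac1{\sqrt m}\Big).$$
Choose $k$, then $H$, and then $m$ and $\delta$, to make this at most $\xi$. ∎

## B General Submodular Rewards

**Theorem B.1.** Suppose each $f^t$ is monotone submodular, with $f^t(\emptyset)=0$ and $f^t(\{i\})\le1$, and is revealed through a value oracle. Then Theorem 2.1 holds with $1/2$ in place of $\alpha^*$.

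*Proof.* Always use path mode, and put $\theta=1-6\epsilon$. Fix a trial and let $F(y)=\mathbb Ef(W(y))$, so that $\partial_iF(y)=\mathbb Ef(i\mid W(y))$. Let $y_v$ be the sum of the vectors $x_u$ from the root to $v$ inclusive. At an internal node define
$$\Delta_v=F(y_v)-F(y_v-x_v)=\int_0^1\langle x_v,\nabla F(y_v-ax_v)\rangle\,da.$$
In Algorithm 2, use $\sigma_v=\mathbb Ef(Y\mid W(y_v))$ at a leaf. Elsewhere use
$$\sigma_v=\Delta_v+\sum_uq_v(u)\sigma_u,\qquad g_v=\tfrac12\nabla F(y_v),\qquad h_v(u)=\sigma_u.$$
Then $\sigma=\sigma_{\rm root}=\mathbb Ef(W(y)\cup Y)$, so Lemma 4.1 gives (2).

Submodularity gives $G_v\le\sigma_v-\Delta_v/2$, which implies Lemma 5.2(a). Along any path, the left side of Lemma 5.2(b) is at most
$$\theta\sigma-\theta_0\Big(\sigma_{v_0}+\sum_{\ell=1}^J\big[\tfrac12\Delta_{v_\ell}+g_{v_\ell}(O_\ell)\big]\Big).$$
With $X=W(y_{v_0})\cup Y$, the expression in parentheses is at least
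$$\tfrac12\,\mathbb E\Big[f(X)+\sum_\ell f(O_\ell\mid X)\Big]\ge\tfrac12f(S').$$
So Lemma 5.2(b) holds with $f(S')/2$, and the rest of the proof is unchanged.

To implement the update, replace each expectation by one sample, using fresh exponential variables and a uniform $a\in[0,1]$ in the integral. The resulting gains are unbiased and lie in the required ranges. Lemma 5.3 holds for every realisation and is linear in the gains. The samples are independent of the randomness in Algorithm 1, so taking expectations gives the same bound. ∎
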